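\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bb}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sw}{\mathcal{S}_w}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Recovering the whole weakly efficient set]{Polynomially many scalarizations recover the whole weakly efficient set of a randomly perturbed vector optimization problem}
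\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $m$ arbitrary continuous objectives on an arbitrary compact subset of $\R^n$, and add to them a random quadratic term with Gaussian coefficients of standard deviation $\sigma$. For fixed $m$, we prove that the whole weakly efficient solution set of the perturbed problem is recovered with high probability, within Hausdorff distance $\eps$ in the decision space, by a number of Chebyshev scalarizations that is polynomial in $n$, $1/\sigma$ and $1/\eps$. The reference points are fixed in advance, and any one approximate solution of each scalarization may be used. The achievement function satisfies a global error bound with polynomial constants and with H\"older exponent $1/(2m)$, up to logarithms. With $\kappa=\sqrt n/(\sigma\eps^2)$, the expected number of points needed to describe the solution set is $O(\kappa^{m-1})$, which is optimal, and the accuracy required is $\kappa^{-m}$ up to logarithms, which is also optimal. For rational problems, none of these bounds depends on the degrees or on the number of constraints.
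\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The solution of a vector optimization problem is a set, and one would like to know all of it. We study this task for the problem
\begin{equation}\label{VP}
{\rm Min}_{\R^m_+}\ \{f(x)=(f_1(x),\ldots,f_m(x)) : x\in\Omega\},\qquad \Omega\subset\R^n,\quad m\ge2. \tag{VP}
\end{equation}
Our motivating case is the rational one, in which $f_i=p_i/q_i$ with $q_i>0$ on $\Omega$, and $\Omega$ is given by polynomial inequalities.

A point $x\in\Omega$ is \emph{efficient} if no $y\in\Omega$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$. For $\delta\ge0$, it is \emph{weakly $\delta$-efficient} if no $y\in\Omega$ satisfies $f_i(y)<f_i(x)-\delta$ for all $i$, and \emph{weakly efficient} if this holds with $\delta=0$. We write $\mathcal S$, $\Sw^\delta$ and $\Sw$ for the three solution sets. In terms of the \emph{achievement function}
\[
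\psi(x):=\max_{y\in\Omega}\ \min_{i}\ [f_i(x)-f_i(y)],
\]
we have $\Sw^\delta=\{x\in\Omega:\psi(x)\le\delta\}$. Our only assumptions are compactness and continuity, normalized by scaling as follows.
\begin{enumerate}
\item[({\bf A1})] $\Omega$ is a nonempty compact subset of the closed unit ball $\bb$ of $\R^n$.
\item[({\bf A2})] Each $f_i$ is continuous and $|f_i|\le1$ on $\Omega$.
\end{enumerate}

The image $f(\Sw)$ can be approximated, up to dominance, by few points \cite{PY}; see \cite{MHL} for a semidefinite approach. Scalarization produces individual points of $\Sw$ \cite{NY,Wie}. Guo and Jiao \cite{GJ} stressed that neither describes the set $\Sw$ itself, which is needed, for instance, to optimize a further criterion over it. For rational problems they bound $\psi$ from above by polynomials and obtain explicit subsets of $\Sw^\delta$. They also show by compactness that $\Sw^\delta\subset\Sw+\eps\bb$ once $\delta$ is small enough.

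This leaves two questions. How small must $\delta$ be? And how much harder is it to find the whole set than to solve one scalar problem? In the worst case both answers are discouraging: one may need $\delta\le\eps^{2^{n+1}}$ for quartic objectives, and $\eps^{-n}$ points for linear ones (Example \ref{ex:worst}).

We show that a small random perturbation removes both obstacles, for every instance. As in smoothed analysis \cite{ST}, fix $0<\sigma\le1$ and replace the objectives by
\begin{equation}\label{eq:pert}
f^\omega_i(x):=f_i(x)+\ip ax+b\|x\|^2,\qquad \omega=(a,b)\sim N(0,\sigma^2I_{n+1}).
\end{equation}
All objectives receive the same term; independent perturbations are covered by Remark \ref{rk:indep}. From now on $\psi$, $\mathcal S$, $\Sw^\delta$ and $\Sw$ refer to $f^\omega$, and we display $\omega$ when it varies. For $0<\eps\le1$ put
\[
\kappa:=\frac{\sqrt n}{\sigma\eps^2}.
\]
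The letters $c,C$ denote positive constants that depend only on $m$.

Our main result, Theorem \ref{th:main}, states the following. Let $0<\alpha\le1/2$ and
\[
\delta=c\,\alpha\,\big(\kappa\log(\kappa/\alpha)\big)^{-m}.
\]
Then, with probability at least $1-\alpha$, we have $\Sw^\delta\subset\Sw+\eps\bb$. Moreover, if the Chebyshev scalarization is solved to accuracy $\delta$ at each point of a fixed grid of at most $(5/\delta)^{m-1}$ reference points, then the solutions returned, whichever they are, form a set within Hausdorff distance $\eps$ of $\Sw$. For fixed $m$, approximating the whole set therefore reduces to polynomially many scalar problems. No convexity, smoothness or constraint qualification is involved.

Among the consequences are a global error bound for $\psi$ (Corollary \ref{cor:eb}) and a polynomial-time method for a class of sparse nonconvex problems (Corollary \ref{cor:sparse}). We also prove that $O(\kappa^{m-1})$ points suffice on average to describe $\Sw$ (Theorem \ref{th:size}). This order is optimal, and so is the above $\delta$ up to the logarithm (Theorem \ref{th:sharp}).

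All these statements concern the perturbed problem. Its weakly efficient points are weakly $4\|\omega\|$-efficient for the original problem, but they need not come close to every solution of the original problem. Example \ref{ex:worst} shows that no small set can do that.

The closest earlier results are the smoothed bounds for Pareto sets of binary and integer programs \cite{ANRV,BV,BR,MO,RT}. To our knowledge, no bounds of this kind were available for general continuous problems. A comparison is made in Section \ref{sec:compare}.

Section \ref{sec:pre} collects the tools from convex geometry. Section \ref{sec:size} relates $\Sw^\delta$ to scalarizations and bounds its size. Section \ref{sec:appr} contains the main theorem, its computational consequences and the lower bounds. Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\one=(1,\ldots,1)\in\R^m$ and $d_H$ for the Hausdorff distance. For a bounded set $D$, let $M(D,\eps)$ be the largest number of points of $D$ with mutual distances greater than $\eps$. The closed $\eps$-balls around such points cover $D$, and a cover by closed $\eps/2$-balls needs at least $M(D,\eps)$ balls. A statement holds ``with probability at least $1-\alpha$'' if it holds on a Borel set of at least that probability.

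Let $V_0=1,V_1,\ldots,V_n$ be the intrinsic volumes, and let $\nu_k$ be the volume of the unit ball $\bb^k$ of $\R^k$; recall that $\nu_{k-1}/\nu_k\le\sqrt k$. We use the following standard facts about nonempty compact convex sets \cite{Sch}. The functional $V_j$ is monotone, homogeneous of degree $j$, independent of the ambient space, and equal to the $j$-dimensional volume on $j$-dimensional sets. It does not increase under orthogonal projections, since a Steiner symmetral contains the corresponding projection. A box with edge lengths $l_i$ has $\sum_jV_j=\prod_i(1+l_i)$. For $K\subset\R^k$, Steiner's formula reads $\vol(K+\bb^k)=\sum_{j=0}^k\nu_{k-j}V_j(K)$.

Let $\gamma_\tau$ be the density of $N(0,\tau^2I_n)$. The \emph{Wills functional} at scale $\tau$ of a nonempty compact set $D\subset\R^n$ is
\[
W_\tau(D):=\int_{\R^n}\max_{y\in D}\gamma_\tau(z-y)\,dz .
\]
Like $M(\cdot,\eps)$, it is monotone, and subadditive under unions. Substituting $z=x+\tau\xi$ gives, for every $x\in\R^n$ and $\xi\sim N(0,I_n)$, Vitale's formula \cite{Vit}
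\begin{equation}\label{eq:vitale}
W_\tau(D)=\E_\xi\exp\max_{y\in D}\Big(\frac{\ip{\xi}{y-x}}{\tau}-\frac{\|y-x\|^2}{2\tau^2}\Big).
\end{equation}

\begin{theorem}[Hadwiger \cite{Had}, McMullen \cite{McM}; see also \cite{Mou}]\label{th:wills}
For a nonempty compact convex set $K\subset\R^n$,
\[
W_\tau(K)=\sum_{k=0}^n\frac{V_k(K)}{(\sqrt{2\pi}\,\tau)^k}\le\exp\Big(\frac1\tau\,\E_\xi\max_{x\in K}\ip\xi x\Big).
\]
In particular, $W_\tau(r\bb)\le e^{r\sqrt n/\tau}$.
\end{theorem}

We also need a packing estimate whose constants do not involve $n$.

\begin{proposition}\label{prop:pack}
For a nonempty compact convex set $K\subset\R^n$ and $\eps>0$,
\[
M(K,\eps)\le1+\sum_{j=1}^n(40j/\eps)^jV_j(K).
\]
\end{proposition}

\begin{proof}
By scaling we may take $\eps=4$. Pick $x_0\in K$. Given $x_0,\ldots,x_{j-1}$ with affine hull $E_{j-1}$, choose $x_j\in K$ at maximal distance $d_j$ from $E_{j-1}$. Let $k\ge0$ be the first index with $d_{k+1}\le1$. Then $K$ lies within distance $1$ of $E_k$. If $k=0$, then $M(K,4)=1$.

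Let $k\ge1$, and let $K'$ be the projection of $K$ onto $E_k$. Points of $K$ more than $4$ apart project to points more than $2$ apart. Comparing volumes in $E_k$,
\[
M(K,4)\le\frac{\vol(K'+\bb^k)}{\nu_k}\le\sum_{j=0}^kk^{j/2}V_j(K').
\]
A term with $j\ge\sqrt k$ is at most $j^jV_j(K)$. In the other terms, $k^{j/2}\le e^k$. In the orthonormal basis obtained from $x_1-x_0,\ldots,x_k-x_0$ by the Gram--Schmidt process, $K'$ lies in a box with edges $2d_1,\ldots,2d_k$. Also $K$ contains a $k$-simplex of volume $d_1\cdots d_k/k!$. Hence the terms with $j<\sqrt k$ add up to at most
\[
e^k\prod_{j=1}^k(1+2d_j)\le(3e)^kd_1\cdots d_k\le(9k)^kV_k(K).
\]
Thus $M(K,4)\le\sum_{j\ge1}(10j)^jV_j(K)$.
\end{proof}

\section{The size of the weakly efficient solution set}\label{sec:size}

For a reference point $t\in\R^m$, define the Chebyshev scalarization and its set of $\delta$-minimizers by
\[
F_t^\omega(x):=\max_i\,[f_i^\omega(x)-t_i],\qquad
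Z_t^\delta=Z_t^\delta(\omega):=\{x\in\Omega:F_t^\omega(x)\le\min_\Omega F_t^\omega+\delta\}.
\]
The perturbation passes through the maximum:
\begin{equation}\label{eq:through}
F_t^\omega(x)=F_t^0(x)+\ip ax+b\|x\|^2 .
\end{equation}
Put $T:=[-2,2]^{m-1}\times\{0\}$ and, for $0<h\le1$, $T_h:=T\cap h\mathbb Z^m$. Then $|T_h|\le(5/h)^{m-1}$, and each point of $T$ is within $h$ of $T_h$ in the maximum norm. For $x\in\Omega$ let
\[
t(x):=f(x)-f_m(x)\one\in T .
\]
This point does not depend on $\omega$. The next proposition is the approximate form of a classical characterization; cf.\ \cite{Wie}.

\begin{proposition}\label{prop:scal}
For every $\omega$ and $\delta\ge0$ the following hold.
\begin{enumerate}[\upshape(i)]
\item $Z_t^\delta\subset\Sw^\delta$ for every $t$, and every $x\in\Sw^\delta$ belongs to $Z^\delta_{t(x)}$.
\item If $\|t-t'\|_\infty\le h$, then $Z_t^\delta\subset Z_{t'}^{\delta+2h}$. Consequently $\Sw^\delta\subset\bigcup_{t\in T_h}Z_t^{\delta+2h}$.
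\end{enumerate}
\end{proposition}

\begin{proof}
An index attaining the maximum in $F_t^\omega(y)$ shows that
\[
F_t^\omega(x)-F_t^\omega(y)\ge\min_i\,[f_i^\omega(x)-f_i^\omega(y)].
\]
Equality holds for $t=t(x)$, because $f^\omega(x)-t(x)$ is a multiple of $\one$. Maximizing over $y$ proves (i). For (ii), note that $|F_t^\omega-F_{t'}^\omega|\le h$.
\end{proof}

We next show that the near-minimizers of one scalar problem form a small set. The proof uses Minty's parametrization of a monotone graph \cite{Min}, smoothed by a Gaussian so that no factor exponential in $n$ appears.

\begin{proposition}\label{prop:scalar}
Let $F:\Omega\to\R$ be continuous, let $\delta,\sigma>0$ be arbitrary, and let $a\sim N(0,\sigma^2I_n)$. Denote by $K(a)$ the convex hull of the $\delta$-minimizers of $F+\ip a\cdot$ on $\Omega$, and put $\rho:=(\delta\sqrt n/\sigma)^{1/2}$. Then
\[
\E\,W_\tau(K(a))\le e^{2\rho/\tau}\quad(\tau>0),\qquad \E\,V_k(K(a))\le(14\rho/k)^k\quad(k\ge1).
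\]
\end{proposition}

\begin{proof}
The function $\varphi(a):=\min_{x\in\Omega}[F(x)+\ip ax]$ is concave and $1$-Lipschitz. For $x\in K(a)$ and all $a'$,
\begin{equation}\label{eq:super}
\varphi(a')\le\varphi(a)+\ip{a'-a}x+\delta ,
\end{equation}
since this holds for $\delta$-minimizers and is affine in $x$.

Fix $\eta>0$. For $u\in\R^n$ let $a_u$ be the maximizer of $\varphi-\|\cdot-u\|^2/(2\eta)$. Then $x_u:=(a_u-u)/\eta$ is a supergradient of $\varphi$ at $a_u$. Thus $\|x_u\|\le1$ and $\varphi(a)\le\varphi(a_u)+\ip{a-a_u}{x_u}$. Adding \eqref{eq:super} with $a'=a_u$ gives $\ip{a-a_u}{x-x_u}\le\delta$ for $x\in K(a)$. Hence
\[
\|a-u-\eta x\|^2=\|(a-a_u)-\eta(x-x_u)\|^2\ge\|a-a_u\|^2-2\eta\delta .
\]
The substitution $z=(a-u)/\eta$ now yields
\[
W_\tau(K(a))=\int\max_{x\in K(a)}\gamma_{\eta\tau}(a-u-\eta x)\,du
\le e^{\delta/(\eta\tau^2)}\int\gamma_{\eta\tau}(a-a_u)\,du .
\]
The point $a_u$ is not random. So, with $s^2=\sigma^2+\eta^2\tau^2$, we have $\E\,\gamma_{\eta\tau}(a-a_u)=\gamma_s(a_u)=\gamma_s(u+\eta x_u)$. By Theorem \ref{th:wills},
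\[
\int\gamma_s(u+\eta x_u)\,du\le W_s(\eta\bb)\le e^{\eta\sqrt n/\sigma}.
\]
Therefore $\E\,W_\tau(K(a))\le\exp\big(\delta/(\eta\tau^2)+\eta\sqrt n/\sigma\big)$. Minimizing over $\eta$ proves the first bound. By Theorem \ref{th:wills} again, $\E\,V_k(K(a))\le(\sqrt{2\pi}\,\tau)^ke^{2\rho/\tau}$. Take $\tau=2\rho/k$ and use $2e\sqrt{2\pi}<14$.
\end{proof}

\begin{theorem}\label{th:size}
Under {\rm({\bf A1})} and {\rm({\bf A2})} the following hold.
\begin{enumerate}[\upshape(i)]
\item Let $0<\tau\le1$ and $\lambda:=\sqrt n/(\sigma\tau^2)$. For every $\tau'\ge\tau$,
\[
\E\,W_{\tau'}(\Sw^{1/\lambda})\le32\,(5\lambda)^{m-1}.
\]
This remains true, with the same $\lambda$, if $\omega\sim N(0,\sigma'^2I_{n+1})$ with $\sigma'\ge\sigma$.
\item There is an absolute constant $c_0>0$ such that
\[
\E\,M(\Sw^{\delta},\eps)\le2\,(5\kappa/c_0)^{m-1}\qquad\text{for all }0\le\delta\le c_0/\kappa .
\]
\end{enumerate}
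\end{theorem}

\begin{proof}
By Proposition \ref{prop:scal}, $\Sw^h$ is covered by the sets $Z_t^{3h}$, $t\in T_h$. Condition on $b$. By \eqref{eq:through}, Proposition \ref{prop:scalar} applies to each of these sets, with $\rho^2=3h\sqrt n/\sigma$.

For (i) take $h=1/\lambda$. Then $\rho=\sqrt3\,\tau$ and $e^{2\sqrt3}<32$. Increasing the variance only decreases $\rho$.

For (ii) take $h=c_0/\kappa$ with $3c_0=1120^{-2}$, so that $\rho=\eps/1120$. By Propositions \ref{prop:pack} and \ref{prop:scalar},
\[
\E\,M(Z_t^{3h},\eps)\le1+\sum_{j\ge1}(560\rho/\eps)^j=2 .
\]
In both cases, sum over $t\in T_h$.
\end{proof}

\section{Approximations of the weakly efficient solution set}\label{sec:appr}

A bound on the size of $\Sw$ does not yet allow us to find it. An almost efficient point may be far from $\Sw$, and a part of $\Sw$ may be optimal by so small a margin that an inexact solver never returns it. In this section we show that both events are unlikely.

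\subsection{Stability and error bounds}

The following property excludes the two events at once.

\begin{definition}
The parameter $\omega$ is \emph{$(\delta,\eps)$-stable} if for every $x\in\Sw^\delta(\omega)$ there is $t\in T$ such that $Z_t^\delta(\omega)\subset x+\eps\bb$.
\end{definition}

For $z\in\R^n$ put $e_z:=(-2z,1)\in\R^{n+1}$. Passing from $\omega$ to $\omega+\eta e_z$ adds $\eta\|x-z\|^2$, up to a constant, to every objective. This attracts the solutions to $z$, in the following sense.

\begin{proposition}\label{prop:attract}
Let $\eta>0$, $x\in Z_t^\delta(\omega)$ and $y\in Z_t^{\delta'}(\omega+\eta e_z)$. Then
\[
\|y-z\|^2\le\|x-z\|^2+(\delta+\delta')/\eta .
\]
In particular, $s\mapsto\dist(z,\Sw(\omega+se_z))$ is nonincreasing on $\R$.
\end{proposition}

\begin{proof}
Add the inequalities $F_t^\omega(x)\le F_t^\omega(y)+\delta$ and
\[
F_t^\omega(y)+\eta\|y-z\|^2\le F_t^\omega(x)+\eta\|x-z\|^2+\delta'.
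\]
For the last claim take $\delta=\delta'=0$, let $x$ be a weakly efficient point nearest to $z$, and use Proposition \ref{prop:scal}(i) with $t=t(x)$.
\end{proof}

Monotonicity along a line of parameters is the mechanism of the isolation lemma \cite{MVV} and of the gap estimates in \cite{BV2}. Here every $z$ gives a different direction, and a union bound over a net of points $z$ would cost a factor exponential in $n$. We integrate over $z$ instead and pay only the Wills functional of $\Sw$.

\begin{theorem}\label{th:stable}
Let $\delta>0$, $0<\eps\le1$, $L\ge1$ and $\lambda:=L^2\kappa$. Then $\omega$ is $(\delta,\eps)$-stable with probability at least
\[
1-5000\,(5\lambda)^{m-1}\big(\lambda\delta+e^{-L^2/8}\big).
\]
\end{theorem}

\begin{proof}
We may assume $4\lambda\delta\le1$, since otherwise the bound is negative. Put
\[
\tau:=\eps/L,\qquad\eta:=\delta/\tau^2,\qquad\eta_0:=\sigma/(4\sqrt n).
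\]
Then $\lambda=\sqrt n/(\sigma\tau^2)$ and $\eta/\eta_0=4\lambda\delta\le1$. Define
\begin{gather*}
\Phi(\omega,z):=\max_{x\in\Sw(\omega)}\gamma_\tau(z-x),\\
J(\omega):=\int\big[\Phi(\omega+\eta e_z,z)-\Phi(\omega-\eta e_z,z)\big]\,dz .
\end{gather*}
The function $\Phi$ is bounded, and it is upper semicontinuous because $\Sw(\cdot)$ has closed graph. The integrand of $J$ is nonnegative by Proposition \ref{prop:attract}.

\smallskip
\emph{Step 1. If $\omega$ is not $(\delta,\eps)$-stable, then}
\begin{equation}\label{eq:dich}
J(\omega)\ge\tfrac16\qquad\text{or}\qquad W_{2\tau}(\Sw^\delta(\omega))\ge\tfrac12e^{L^2/8-1}.
\end{equation}
There is $x\in\Sw^\delta(\omega)$ such that every $Z_t^\delta(\omega)$, $t\in T$, meets the compact set
\[
Y:=\{y\in\Sw^\delta(\omega):\|y-x\|\ge\eps\}.
\]
We claim that, for every $z\in\R^n$,
\begin{align}
\dist(z,\Sw(\omega+\eta e_z))^2&\le\|z-x\|^2+\tau^2,\label{eq:plus}\\
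\dist(z,\Sw(\omega-\eta e_z))^2&\ge\dist(z,Y)^2-\tau^2.\label{eq:minus}
\end{align}
For \eqref{eq:plus}, apply Proposition \ref{prop:attract} to $x\in Z^\delta_{t(x)}(\omega)$ and a point of $Z^0_{t(x)}(\omega+\eta e_z)$. For \eqref{eq:minus}, take any $x'\in\Sw(\omega-\eta e_z)$, and apply the proposition to $x'\in Z^0_{t(x')}(\omega-\eta e_z)$ and a point of $Y\cap Z^\delta_{t(x')}(\omega)$.

Let $A:=\{z:\dist(z,Y)^2\ge\|z-x\|^2+4\tau^2\}$. By \eqref{eq:plus} and \eqref{eq:minus}, the integrand of $J$ at $z\in A$ is at least
\[
(e^{-1/2}-e^{-3/2})\,\gamma_\tau(z-x)\ge\tfrac13\gamma_\tau(z-x).
\]
So $J(\omega)\ge1/6$ if $\int_A\gamma_\tau(z-x)\,dz\ge1/2$.

Otherwise a standard Gaussian vector $\xi$ satisfies $x+\tau\xi\notin A$ with probability at least $1/2$. For each such $\xi$ there is $y\in Y$ for which $u:=(y-x)/\tau$ satisfies $\|\xi-u\|^2<\|\xi\|^2+4$, that is, $\ip\xi u>\|u\|^2/2-2$. Since $\|u\|\ge L$,
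\[
\frac{\ip\xi u}2-\frac{\|u\|^2}8>\frac{\|u\|^2}8-1\ge\frac{L^2}8-1 .
\]
Formula \eqref{eq:vitale} at scale $2\tau$ gives the second alternative in \eqref{eq:dich}.

\smallskip
\emph{Step 2. The mean of $J$.} Fix $z$ and put $X_z:=\ip\omega{e_z}/\sigma^2$. Translating the Gaussian density, we obtain
\[
\E\big[\Phi(\omega+\eta e_z,z)-\Phi(\omega-\eta e_z,z)\big]
=e^{-\eta^2\|e_z\|^2/(2\sigma^2)}\,\E\big[2\sinh(\eta X_z)\,\Phi(\omega,z)\big].
\]
For all real $X$ we have $2\sinh(\eta X)\le(\eta/\eta_0)e^{\eta_0X}$. This is trivial for $X<0$, and it follows from the convexity of $\sinh$ on $[0,\infty)$ for $X\ge0$. By Tonelli's theorem,
\begin{equation}\label{eq:EJ}
\E J\le4\lambda\delta\ \E\int\Phi(\omega,z)\,e^{\eta_0X_z}\,dz .
\end{equation}
Write $\eta_0X_z=\eta_0b/\sigma^2+\ip\zeta z$ with $\zeta:=-2\eta_0a/\sigma^2$, and put $r:=\|\omega\|/(\sigma\sqrt n)$. Then $|\eta_0b/\sigma^2|\le r/4$ and $\|\zeta\|\le r/2$. Completing the square gives
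\[
\gamma_\tau(z-x)\,e^{\ip\zeta z}=\gamma_\tau(z-\tau^2\zeta-x)\,e^{\ip\zeta x+\tau^2\|\zeta\|^2/2}.
\]
Since $\|x\|\le1$ on $\Omega$ and $\tau\le1$, it follows that
\[
\int\Phi(\omega,z)\,e^{\eta_0X_z}\,dz\le e^{3r/4+r^2/8}\,W_\tau(\Sw(\omega))\le e^{9/8}e^{r^2/4}\,W_\tau(\Sw(\omega)).
\]
The density of $\omega$ multiplied by $e^{r^2/4}$ equals $(1-\frac1{2n})^{-(n+1)/2}\le2$ times the density of $N(0,\sigma'^2I_{n+1})$, where $\sigma'^2=\sigma^2/(1-\frac1{2n})$. Hence \eqref{eq:EJ} and Theorem \ref{th:size}(i) give
\[
\E J\le4\lambda\delta\cdot2e^{9/8}\cdot32\,(5\lambda)^{m-1}\le800\,\lambda\delta\,(5\lambda)^{m-1}.
\]

\smallskip
\emph{Step 3.} By Markov's inequality, the first alternative in \eqref{eq:dich} has probability at most $4800\,\lambda\delta\,(5\lambda)^{m-1}$. Since $\delta\le1/\lambda$, Theorem \ref{th:size}(i) bounds the probability of the second by $64\,e^{1-L^2/8}(5\lambda)^{m-1}$.
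\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
There is a constant $c>0$, depending only on $m$, with the following property. Assume {\rm({\bf A1})} and {\rm({\bf A2})}, let $\sigma,\eps\in(0,1]$ and $\alpha\in(0,1/2]$, and let
\begin{equation}\label{eq:delta}
0<\delta\le c\,\alpha\,\big(\kappa\log(\kappa/\alpha)\big)^{-m},\qquad\kappa=\frac{\sqrt n}{\sigma\eps^2}.
\end{equation}
With probability at least $1-\alpha$, all of the following hold for the objectives \eqref{eq:pert}.
\begin{enumerate}[\upshape(i)]
\item $\Sw^\delta\subset\Sw+\eps\bb$.
\item For every choice of one point $x_t\in Z_t^\delta$ for each of the at most $(5/\delta)^{m-1}$ reference points $t\in T_\delta$,
\[
d_H\big(\{x_t:t\in T_\delta\},\ \Sw\big)\le\eps .
\]
\item If $\tilde f:\Omega\to\R^m$ is continuous and $|\tilde f_i-f_i^\omega|\le\delta$ for all $i$, then the efficient set and the weakly efficient set of $\tilde f$ are both within Hausdorff distance $\eps$ of $\Sw$.
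\end{enumerate}
\end{theorem}

\begin{proof}
We have $(5L^2)^{m-1}\le Ce^{L^2/16}$ for all $L\ge1$. Hence the choice $L^2=C'\log(\kappa/\alpha)$, with $C'$ large, gives $5000\,(5L^2\kappa)^{m-1}e^{-L^2/8}\le\alpha/2$. If $c$ is small, Theorem \ref{th:stable} then shows that $\omega$ is $(3\delta,\eps)$-stable with probability at least $1-\alpha$. We also take $c$ so small that $\delta\le c_0/\kappa$. Fix a stable $\omega$.

For $x\in\Sw^{3\delta}$ choose $t\in T$ with $Z_t^{3\delta}\subset x+\eps\bb$. Since $\emptyset\ne Z_t^0\subset\Sw$, we get
\begin{equation}\label{eq:three}
\Sw^{3\delta}\subset\Sw+\eps\bb .
\end{equation}
This proves (i). The points $x_t$ lie in $\Sw^\delta$, and the weakly efficient points of $\tilde f$ lie in $\Sw^{2\delta}$. So \eqref{eq:three} also gives one of the two inclusions needed in (ii) and in (iii).

For the other, let $x\in\Sw$ and choose $t\in T$ as before. If $t'\in T_\delta$ and $\|t-t'\|_\infty\le\delta$, then
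\[
x_{t'}\in Z_{t'}^\delta\subset Z_t^{3\delta}\subset x+\eps\bb,
\]
which proves (ii). Finally, all minimizers of $\max_i[\tilde f_i-t_i]$ lie in $Z_t^{2\delta}\subset x+\eps\bb$. One of them that minimizes $\sum_i\tilde f_i$ is efficient for $\tilde f$. This proves (iii).
\end{proof}

\begin{corollary}\label{cor:eb}
Almost surely, $\Sw$ is the closure of $\mathcal S$. Moreover, for $0<\alpha\le1/2$, with probability at least $1-\alpha$ every $x\in\Omega$ with $d:=\dist(x,\Sw)>0$ satisfies
\[
\psi(x)\ \ge\ c\,\alpha\,\Big(\frac{\sigma d^2}{\sqrt n}\Big)^{m}\Big(\log\frac{4\sqrt n}{\alpha\sigma d^2}\Big)^{-m-2}.
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{th:main}(iii) with $\tilde f=f^\omega$, since $\alpha$ and $\eps$ are arbitrary. For the second, apply Theorem \ref{th:main}(i) with $\eps_j=2^{-j}$ and $\alpha_j=\alpha/(2(j+1)^2)$ for all $j\ge0$. Note that $\sum_j\alpha_j<\alpha$. Let $\kappa_j$ be the corresponding value of $\kappa$. As $d\le2$, there is $j$ with $\eps_j<d\le2\eps_j$, and then
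\[
\psi(x)>c\,\alpha_j\big(\kappa_j\log(\kappa_j/\alpha_j)\big)^{-m}.
\]
Here $4^j\le\kappa_j\le4\sqrt n/(\sigma d^2)$, and both $j+1$ and $\log(\kappa_j/\alpha_j)$ are at most $C\log(\kappa_j/\alpha)$.
\end{proof}

\begin{remark}\label{rk:indep}
Suppose that each objective receives its own independent term $\omega_i\sim N(0,\sigma^2I_{n+1})$. The mean $\bar\omega$ is Gaussian with standard deviation $\sigma/\sqrt m$ and is independent of the differences $\omega_i-\bar\omega$. Condition on these differences, absorb them into $f$, and divide the objectives by $R:=1+2\max_i\|\omega_i-\bar\omega\|$. All results above then apply to the rescaled objectives, with $\sigma/(R\sqrt m)$ in place of $\sigma$. If $\sigma\le n^{-1/2}$, each moment of $R$ is bounded independently of $n$ and $\sigma$.
\end{remark}

\subsection{Computational aspects}

The scheme of Theorem \ref{th:main}(ii) is nonadaptive, so the scalar problems can be solved in parallel. For a rational problem, each of them is the polynomial program
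\[
\min_{x\in\Omega,\ z\in\R}\ z\quad\text{s.t.}\quad p_i(x)+\big(\ip ax+b\|x\|^2-t_i-z\big)q_i(x)\le0,\quad i=1,\ldots,m,
\]
which can be treated by semidefinite relaxations \cite{Las,NY}. Such programs are hard in general, and the theorem is a reduction to them. Its output $X:=\{x_t:t\in T_\delta\}$ can be used in three ways, each valid on the event of the theorem.

First, it solves problems with a Pareto constraint. For every $1$-Lipschitz function $\ell$ we have $|\min_X\ell-\min_{\Sw}\ell|\le\eps$.

Second, it can be thinned. A maximal subset of $X$ with mutual distances greater than $\eps$ is within Hausdorff distance $2\eps$ of $\Sw$. Its expected size is at most $C\kappa^{m-1}$ by Theorem \ref{th:size}(ii).

Third, it gives a description by one polynomial inequality, the format sought in \cite{GJ}. Let $l\ge1$ be the least integer with $4^l\ge|X|$, and put
\[
P(x):=\prod_{u\in X}\|x-u\|^{2l}-\eps^{2l}\sum_{u\in X}\ \prod_{v\in X\setminus\{u\}}\|x-v\|^{2l}.
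\]
Then $P\le0$ on $X$, while outside $X$ the inequality $P(x)\le0$ is equivalent to $\sum_{u\in X}(\eps/\|x-u\|)^{2l}\ge1$. Hence $X+\eps\bb\subset\{P\le0\}\subset X+2\eps\bb$, and
\[
\Sw\subset\{x\in\Omega:P(x)\le0\}\subset\Sw+3\eps\bb .
\]
The displayed formula for $P$ has polynomial length.

When the scalar problems are tractable, so is the whole task. Here is a nonconvex instance of this.

\begin{corollary}\label{cor:sparse}
Fix $m$ and $k$. Let $\Omega=[-n^{-1/2},n^{-1/2}]^n$, assume {\rm({\bf A2})}, and suppose that
\[
f_i(x)=\sum_{j=1}^{n-k+1}f_{ij}(x_j,\ldots,x_{j+k-1})
\]
with $\Lambda$-Lipschitz functions $f_{ij}$. With probability at least $1-2\alpha$, a finite set within Hausdorff distance $\eps$ of $\Sw$ is computed with a number of arithmetic operations and evaluations of the $f_{ij}$ that is polynomial in $n$, $\Lambda$, $1/\sigma$, $1/\eps$ and $1/\alpha$.
\end{corollary}

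\begin{proof}
Take equality in \eqref{eq:delta}. With probability at least $1-\alpha$ we have $\|\omega\|^2\le(n+1)/\alpha$. The perturbation is a sum of univariate terms, so it can be absorbed into the $f_{ij}$, which then have a polynomially bounded Lipschitz constant $\Lambda'\ge1$.

Restrict each coordinate to a grid of mesh $\delta/(4nk\Lambda')$, and round each $f_{ij}-f_{ij}(0)$ to a multiple of $\delta/(4n)$. The restriction raises $\min F_t^\omega$ by at most $\delta/4$, and the rounding changes $F_t^\omega$ by at most $\delta/4$. So minimizers of the rounded problem lie in $Z_t^\delta$.

They are found by dynamic programming over $j$. One stores, with a witness for each, the attainable states consisting of the last $k-1$ coordinates and the $m$ rounded partial sums. There are polynomially many states. Now apply Theorem \ref{th:main}(ii).
\end{proof}

\subsection{Comparisons with existing results}\label{sec:compare}

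The approximations $\mathcal A(\delta,k)$ of Guo and Jiao are subsets of $\Sw^\delta$. Theorem \ref{th:main}(i) therefore makes the threshold in \cite[Proposition 3.2 and Corollary 4.1(i)]{GJ} explicit and polynomial for the perturbed problem. Their scheme needs no perturbation, whereas ours needs no algebraic structure. The approximate Pareto sets of Papadimitriou and Yannakakis \cite{PY} also come from a grid in the objective space, but they guarantee only approximate dominance. Lovison \cite{Lov} works in the decision space under smoothness and genericity assumptions, using a tessellation of that space.

Error bounds for merit functions are proved in \cite{TFY} under strong convexity assumptions, and weak sharp minima under nondegeneracy at infinity are studied in \cite{JLP}. Genericity results such as \cite{DIL} for scalar semialgebraic problems and \cite{Yu} for the stability of $\Sw$ are qualitative. Corollary \ref{cor:eb} and Theorem \ref{th:main}(iii) control both the exponent and the constant, for arbitrary continuous data.

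Smoothed bounds on the number of Pareto optima of integer programs were developed in \cite{BV,RT,MO,BR}, and their algorithmic use in \cite{ANRV,RT}. For $\Omega\subset\{0,\ldots,K\}^n$ and coefficients with quasiconcave densities bounded by $\phi$, Brunsch and R\"oglin \cite{BR} obtain $K^{2m^2}O((n^2\phi)^{m-1})$. These results allow more general noise and one unperturbed objective, but they rely on integrality. For $\Omega\subset\{\pm n^{-1/2}\}^n$ the corresponding scaling is $\eps=n^{-1/2}$ and $\sigma=1/(\phi\sqrt n)$. Then $\kappa=n^2\phi$, and Theorem \ref{th:size}(ii) gives the same order.

For a single objective, Ota \cite{Ota} bounds the second moment of the diameter of the set of near-optimal points of a Gaussian process with drift, on the same scale $\rho$ as in Proposition \ref{prop:scalar}. For our purposes a bound on the Wills functional is needed, because it can be summed over many reference points.

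\subsection{Examples and sharpness}

\begin{example}\label{ex:worst}
Some perturbation is necessary. Let $\omega=0$ and $\Omega=\bb$. For $f=(x_1,-x_1)$ we have $\Sw=\bb$, so an $\eps$-approximation needs at least $\eps^{-n}$ points. For the classical example
\[
f_1=f_2=\tfrac15\Big(x_1^4+\sum_{j<n}(x_j-x_{j+1}^2)^2\Big)
\]
we have $\Sw=\{0\}$. If $n\ge2$ and $\eps\le1/2$, the feasible point with coordinates $x_j=\eps^{2^{n-j}}$ has norm greater than $\eps$, and there $\psi=\eps^{2^{n+1}}/5$.
\end{example}

\begin{example}
The quadratic term in \eqref{eq:pert} cannot be omitted. Let $\Omega=[-\frac12,\frac12]^2$, $0<\delta\le1$ and
\[
f(x)=(x_2,-x_2)+\big(x_1x_2+\delta(\tfrac14-x_1^2)\big)\one .
\]
Take $b=0$ and any $a$ with $|a_1|,|a_2|\le\frac12$. The common term of the two objectives is strictly concave in $x_1$, so $|x_1|=\frac12$ on $\Sw$. But $\bar x=(0,-a_1)$ satisfies
\[
\psi(\bar x)\le\tfrac\delta4+\max_{y\in\Omega}\,(|y_1|+|a_2|-1)\,|y_2+a_1|\le\tfrac\delta4 .
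\]
So $\Sw^\delta$ contains a point at distance at least $\frac12$ from $\Sw$, however small $\delta$ is.
\end{example}

The last theorem shows that the size in Theorem \ref{th:size}(ii) is optimal up to a constant, and that the threshold \eqref{eq:delta} is optimal up to the logarithm, jointly in all parameters. Some upper limit on $\kappa$ is unavoidable, since $M(\bb,\eps)\le(3/\eps)^n$.

\begin{theorem}\label{th:sharp}
For each $m\ge2$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $0<\sigma\le1$, $0<\eps\le1/4$ and $\kappa^{m-1}\le2^{n/2}$. Then there are instances satisfying {\rm({\bf A1})} and {\rm({\bf A2})}, with $\Omega$ finite and $f$ polynomial, as follows.
\begin{enumerate}[\upshape(i)]
\item One instance has $\E\,M(\Sw,\eps)\ge c\,\kappa^{m-1}$.
\item For each $0<\delta\le c\,\kappa^{-m}$, one instance has
$\Prob\big(\Sw^\delta\not\subset\Sw+\eps\bb\big)\ge c\,\kappa^m\delta$.
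\end{enumerate}
\end{theorem}

\begin{proof}
We choose the instance at random. Let $\mu$ be the uniform probability measure on the unit sphere $\mathbb S^{n-1}$. Under $\mu$, a coordinate has density $\chi_n(1-\theta^2)^{(n-3)/2}$ on $[-1,1]$, where $\chi_n$ is a normalizing constant. Let $H:=\{v\in\R^m:\ip v\one=0,\ \|v\|\le\kappa\}$, with $(m-1)$-dimensional Lebesgue measure $dv$. Let $\Pi$ be a Poisson process on $\mathbb S^{n-1}\times H$, independent of $\omega$, with intensity
\[
N\,\mu\otimes dv,\qquad N:=\frac{n}{\chi_n\,\eps^2(2\eps)^{n-3}} .
\]
Put $\Omega:=\{x:(x,v)\in\Pi\}$ and $f(x):=v/\kappa$. Almost surely the points $x$ are distinct and finite in number, so $f$ extends to a polynomial map.

For large $n$, the number $\beta:=\|a\|/(\sigma\sqrt n)$ lies in $[\frac12,2]$ with probability at least $\frac12$. By Fubini's theorem it is enough to fix such an $\omega$ and prove both bounds with respect to $\Pi$, an empty $\Pi$ contributing zero.

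Put $\theta_0:=\sqrt{1-4\eps^2}$, and define the height $s=s(x)$ by
\[
-\ip ax/\|a\|=\theta_0+\eps^2s/n .
\]
Up to an additive constant vector, $\kappa f^\omega(x)=v-\beta s\one$. So for points $(x,v)$, $(x',v')$ with heights $s,s'$,
\[
\kappa\min_i\,[f_i^\omega(x)-f_i^\omega(x')]=\beta(s'-s)-\max_i\,(v_i'-v_i)=:\Gamma .
\]
The pairs $(s,v)$ have intensity $\varrho(s)\,ds\,dv$, where
\[
\varrho(s)=\Big(1-\frac{\theta_0s}{2n}-\frac{\eps^2s^2}{4n^2}\Big)_+^{(n-3)/2}.
\]
For $n\ge10$ we have $\varrho(s)\le e^{-s/10}$ on $[0,\infty)$ and $\varrho\ge e^{-5}$ on $[0,5]$.

Call $(x,v)$ \emph{central} if $0\le s\le1$ and $\|v\|\le\kappa/2$. The total intensity of central points lies between $c\kappa^{m-1}$ and $C\kappa^{m-1}$. For a central point, let $U(x,v)$ be the set of all $(x',v')$ satisfying at least one of
\[
\text{(a)}\ \Gamma>0;\qquad\text{(b)}\ \|x'-x\|\le\eps;\qquad\text{(c)}\ 0\le s'\le5\ \text{ and }\ \|v'-v\|\le2 .
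\]
The coordinates of $v'-v$ sum to zero, so $\|v'-v\|\le2m\max_i(v_i'-v_i)$. Thus (a) forces $s'>0$ and $\|v'-v\|\le4ms'$, and this region has intensity at most $C\int_0^\infty s^{m-1}e^{-s/10}ds$. The cap in (b) has $\mu$-measure at most $\chi_n\eps^{n-1}/2$, so that region has intensity at most $Cn2^{-n}\kappa^{m-1}\le C$. Region (c) also has bounded intensity. Hence $U(x,v)$ has intensity at most a constant $C_1=C_1(m)$.

(i) Central points of $\Pi$ whose set $U$ contains no other point of $\Pi$ are weakly efficient, and they are more than $\eps$ apart. By the Mecke formula \cite[Chapter 4]{LP}, their expected number is at least $e^{-C_1}c\kappa^{m-1}$.

(ii) We may assume $\kappa\delta\le1$. Call an ordered pair $(x,v),(x',v')$ \emph{tight} if the first point is central and
\[
\|v'-v\|\le1,\qquad0<\Gamma\le\kappa\delta,\qquad\|x'-x\|>\eps .
\]
Given $(x,v)$ and $v'$, the condition on $\Gamma$ says that $s'$ lies in a certain subinterval of $[0,5]$ of length $\kappa\delta/\beta$. Given $s'$, the last condition holds with probability at least $\frac12$. Indeed, the component of $x$ orthogonal to $a$ has squared norm at least $4\eps^2(1-1/n)>\eps^2$, and the corresponding component of $x'$ is symmetrically distributed. Since $\kappa\ge2$, the expected number $I$ of tight pairs therefore satisfies
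\[
c\,\kappa^m\delta\le I\le C\kappa^m\delta .
\]

Call a tight pair in $\Pi$ \emph{isolated} if the remaining points avoid $U(x,v)$ and contain no tight pair. Because of (c), an isolated pair is the only tight pair in $\Pi$. By the Mecke formula for pairs, an isolated pair thus exists with probability at least $I(e^{-C_1}-I)$. This is at least $e^{-C_1}I/2$ when $\kappa^m\delta$ is below a suitable constant.

For an isolated pair, $0<\psi(x)\le\delta$ and no other feasible point lies within distance $\eps$ of $x$. Hence $x\in\Sw^\delta\setminus(\Sw+\eps\bb)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a fixed number of objectives and after a small random perturbation, approximating the whole weakly efficient set of a continuous vector problem reduces to polynomially many inexact scalarizations. The size of the approximation and the accuracy required are governed by the single parameter $\kappa=\sqrt n/(\sigma\eps^2)$, with optimal exponents $m-1$ and $m$.

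Three questions remain. Our grid has about $\kappa^{m(m-1)}$ points, and we do not know whether an adaptive method can approach the lower bound $\kappa^{m-1}$. The instances in Theorem \ref{th:sharp} have large degree, so better bounds may hold for data of fixed degree. Finally, we do not know whether independent linear perturbations of the objectives, with no quadratic term, suffice for Theorem \ref{th:main}.

\begin{thebibliography}{99}

\bibitem{ANRV} H. Ackermann, A. Newman, H. R\"oglin and B. V\"ocking, Decision-making based on approximate and smoothed Pareto curves, \emph{Theoret. Comput. Sci.} 378 (2007).

\bibitem{BV} R. Beier and B. V\"ocking, Random knapsack in expected polynomial time, \emph{J. Comput. System Sci.} 69 (2004).

\bibitem{BV2} R. Beier and B. V\"ocking, Typical properties of winners and losers in discrete optimization, \emph{SIAM J. Comput.} 35 (2006).

\bibitem{BR} T. Brunsch and H. R\"oglin, Improved smoothed analysis of multiobjective optimization, \emph{J. ACM} 62 (2015); arXiv:1111.1546.

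\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.} 26 (2016).

\bibitem{GJ} F. Guo and L. Jiao, A new scheme for approximating the weakly efficient solution set of vector rational optimization problems, arXiv:2205.12863.

\bibitem{Had} H. Hadwiger, Das Wills'sche Funktional, \emph{Monatsh. Math.} 79 (1975).

\bibitem{JLP} L. Jiao, J. H. Lee and T.-S. Pham, Pareto optimality under nondegeneracy at infinity, arXiv:2610.24983.

\bibitem{Las} J. B. Lasserre, Global optimization with polynomials and the problem of moments, \emph{SIAM J. Optim.} 11 (2001).

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{Lov} A. Lovison, Singular continuation: generating piecewise linear approximations to Pareto sets via global analysis, arXiv:1002.0093.

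\bibitem{MHL} V. Magron, D. Henrion and J. B. Lasserre, Approximating Pareto curves using semidefinite relaxations, \emph{Oper. Res. Lett.} 42 (2014).

\bibitem{McM} P. McMullen, Inequalities between intrinsic volumes, \emph{Monatsh. Math.} 111 (1991).

\bibitem{Min} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962).

\bibitem{MO} A. Moitra and R. O'Donnell, Pareto optimal solutions for smoothed analysts, \emph{SIAM J. Comput.} 41 (2012); arXiv:1011.2249.

\bibitem{Mou} J. Mourtada, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279.

\bibitem{MVV} K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Matching is as easy as matrix inversion, \emph{Combinatorica} 7 (1987).

\bibitem{NY} J. Nie and Z. Yang, The multi-objective polynomial optimization, arXiv:2108.04336.

\bibitem{Ota} H. Ota, Sharp bounds for near-maximizers of Gaussian processes, arXiv:2611.16233.

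\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, \emph{Proc. FOCS}, 2000.

\bibitem{RT} H. R\"oglin and S.-H. Teng, Smoothed analysis of multiobjective optimization, \emph{Proc. FOCS}, 2009.

\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{ST} D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{J. ACM} 51 (2004).

\bibitem{TFY} H. Tanabe, E. H. Fukuda and N. Yamashita, New merit functions for multiobjective optimization and their properties, arXiv:2010.09333.

\bibitem{Vit} R. A. Vitale, The Wills functional and Gaussian processes, \emph{Ann. Probab.} 24 (1996).

\bibitem{Wie} A. P. Wierzbicki, On the completeness and constructiveness of parametric characterizations to vector optimization problems, \emph{OR Spektrum} 8 (1986).

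\bibitem{Yu} J. Yu, Essential weak efficient solution in multiobjective optimization problems, \emph{J. Math. Anal. Appl.} 166 (1992).

\end{thebibliography}

\end{document}
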